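# Learning Multiple Markov Chains at the Optimal Rate, without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem, introduced by Talebi and Maillard, of dividing $n$ observations among $K$ unknown Markov chains on $S$ states so as to estimate all their transition matrices well. The known guarantee for an arbitrary budget is a loss of order $KS^2\beta^2/n$ with probability $1-\delta$, where $\beta\asymp\log(KS\log(n)/\delta)$. We give an algorithm with loss $O(K(S+\log(K/\delta))/n)$ on arbitrary chains, and we prove a matching lower bound. For irreducible chains, the same algorithm replaces the known leading term $2\beta\Lambda/n$ by $O((\Lambda+V\log(K/\delta))/n)$. Here $\Lambda$ is the sum of all transition variances, and $V$ keeps only the largest one in each chain. The budget needed for this is linear, rather than quadratic, in the mixing parameters. Finally, we determine the exact asymptotically optimal constant at every confidence level. The main tool is a decoupling inequality for the rows of the transition count matrix.

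## 1 Introduction

In an adaptive allocation problem, a learner faces $K$ sources of data and may query one of them in each of $n$ rounds. She then reports an estimate for every source and is judged by the worst of them. Noisy sources deserve more queries, but the noise levels have to be learnt along the way. The classical instance is the estimation of $K$ means from independent samples [2, 3].

Talebi and Maillard [1] posed the version in which the sources are Markov chains and the targets are their transition matrices. The learner chooses which chain moves, but not which of its rows is sampled. The squared error of a row is therefore weighted by the fraction of time spent in the corresponding state, and the resulting loss is to be bounded with high probability.

The difficulty is that the number of samples in each row is random and depends on the errors in all rows. The analysis in [1] bounds every entry separately, uniformly over its possible sample sizes. Each entry then pays the full confidence term and an iterated logarithm. We show that both costs can be avoided, for every finite chain.

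### 1.1 Related Work

Allocation among independent sources was studied through forced exploration in [2] and through optimism in [3]. Shekhar et al. [4] treat discrete distributions under the largest expected error. Local minimax lower bounds for means appear in [5, 6], and [6] also analyzes a two-phase plug-in rule. Tarbouriech et al. [7] estimate a single Markov decision process, where the learner steers the state. For the problem studied here, we know of no bounds better than those of [1], which we recall in Section 2.3.

For a single chain, the asymptotic theory is classical [8]. Finite-sample bounds typically involve a spectral gap [9, 10], a cover time [11], or the observed counts and an iterated logarithm [12]. Sart [13] works with a Hellinger loss weighted by the observed visits. Bensimon, Kontorovich and Wolfer [14] recently obtained bounds free of mixing parameters for a Rényi divergence rate, of order $S^2\log(n)/n$ for dense chains. None of these gives the logarithm-free, variance-dependent inequality that we need.

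Our decoupling inequality combines two classical ideas. One is the last-exit argument behind the BEST theorem [15], which is closely tied to Whittle's formula for transition counts [16]. The other is the duality between minimum flows and maximum cuts [17].

### 1.2 Overview and Contributions

(i) We prove a concentration inequality for the visit-weighted squared error of an empirical transition matrix (Lemma 5). It holds for all chains, and its bound contains no mixing parameter and no factor that grows with the trajectory length.

(ii) We give a batched algorithm, BBA-MC, with loss $O(K(S+\log(K/\delta))/n)$ at every budget (Theorem 1). This rate is minimax optimal in $K$, $S$, $n$ and $\delta$ simultaneously (Theorem 3).

(iii) Beyond a cut-off that is linear in the hitting times, BBA-MC has loss $O((\Lambda+V\log(K/\delta))/n)$ plus an explicit $O(n^{-2})$ term (Theorem 2). For $\delta\le\min\{1/16,1/K\}$, the leading term is optimal around every ergodic instance, up to a universal factor.

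(iv) We identify the exact optimal constant $\Lambda_\delta$ for the $(1-\delta)$-quantile of $n$ times the loss. A second algorithm attains it, and no sampling rule or estimator does better locally (Theorem 4). This also corrects the asymptotic benchmark $\Lambda$ proposed in [1].

The proofs are in the appendices.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

Let $\mathcal S$ be a set of $S\ge2$ states and let $\mathbb N=\{0,1,\dots\}$. We write $\|\cdot\|$ for the Euclidean norm and $e_y$ for the basis vectors of $\mathbb R^{\mathcal S}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

For a distribution $p$ on $\mathcal S$, let $\Sigma(p)=\operatorname{diag}(p)-pp^\top$. Its trace is the Gini index $G(p)=1-\|p\|^2$. Summing absolute values along rows gives
$$\|\Sigma(p)\|_{\rm op}\le 2\max_y p(y)(1-p(y)).\tag{1}$$

An irreducible chain has a stationary distribution $\pi$ with $\underline\pi=\min_x\pi(x)>0$. Its maximal hitting time is $t_{\rm hit}=\max_{x,y}\mathbb E_y\sigma_x$, where $\sigma_x=\min\{t\ge0:X_t=x\}$. For an ergodic chain with time reversal $P^\star$, the pseudo-spectral gap [18] is $\gamma_{\rm ps}=\max_{\ell\ge1}\operatorname{gap}((P^\star)^\ell P^\ell)/\ell$.

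### 2.2 Model and Problem Statement

An instance is a tuple $P=(P_1,\dots,P_K)$ of transition matrices on $\mathcal S$, with $K\ge2$. Define
$$\Gamma_k=\sum_xG(P_k(x,\cdot)),\qquad v_k=\max_{x,y}P_k(x,y)(1-P_k(x,y)),\qquad \Lambda=\sum_k\Gamma_k,\qquad V=\sum_kv_k.$$
We always have $V\le\min\{\Lambda,K/4\}$, and $V=\Lambda/S^2$ when all rows are uniform.

For irreducible $P_k$, the quantities of Section 2.1 carry an index $k$, and $H_k=\sum_x1/\pi_k(x)$. An instance is *regular* if every $P_k$ is irreducible and has $\Gamma_k>0$. Regular instances form a relatively open set that contains all ergodic instances.

**The online learning problem.** Each chain starts from an arbitrary fixed state, which the learner sees. In each of $n$ rounds she pulls one chain. That chain makes one transition, which she observes, and the others stay where they are. Every chain must be pulled at least once. At the end she outputs matrices $\widehat P_k$.

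Let $T_k$ be the number of pulls of chain $k$, and $N_{k,x}$ the number of its transitions out of $x$. Our algorithms output the empirical transition frequencies, with a uniform row when $N_{k,x}=0$. Our lower bounds allow any estimator and any randomized sampling rule.

### 2.3 Performance Measures

Following [1], the loss is
$$L_n=\max_kL_{k,n},\qquad L_{k,n}=\sum_x\frac{N_{k,x}}{T_k}\,\|\widehat P_k(x,\cdot)-P_k(x,\cdot)\|^2 .$$

**Remark 1.** In [1], the initial states are charged to the budget, and the current state is counted in the weights. This uses $K$ pulls and adds one to a single count in each chain. The loss then becomes at most $2L_n+2/\min_kT_k$, and at most $(1+1/\min_{k,x}N_{k,x})L_n$ when all counts are positive. Our upper bounds therefore also hold under that convention, with other absolute constants in Theorems 1 and 2 and the same constant in Theorem 4.

**Previous bounds.** Let $\beta=1.1\log\big(\lceil\log n/\log1.1\rceil\,6KS^2/\delta\big)$. Theorem 1 of [1] states that, for $n\ge4K$ and with probability $1-\delta$, their algorithm BA-MC satisfies
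$$L_n\le \frac{304KS^2\beta^2}{n}+\widetilde O\Big(\frac{K^2S^2}{n^2}\Big).\tag{2}$$
Their Theorem 2 states that, for ergodic chains and with probability $1-2\delta$,
$$L_n\le\frac{2\beta\Lambda}n+\frac{C_0\beta^{3/2}}{n^{3/2}}+\widetilde O(n^{-2})
\quad\text{if}\quad n\ge K\max_k\Big(\frac{300}{\gamma_{{\rm ps},k}\underline\pi_k}\log\frac{2K}{\delta\sqrt{\underline\pi_k}}\Big)^2,\tag{3}$$
where $C_0=150K\sqrt{S\Lambda\max_kH_k}+3\sqrt{S\Lambda}\max_k(H_k\Lambda/\Gamma_k)$.

### 2.4 Static Allocation

We first ask what an oracle that knows $P$ can achieve by fixing the proportions of pulls. Let $\zeta_{k,x}\sim\mathcal N(0,\Sigma(P_k(x,\cdot)))$ be independent, and put
$$W_k=\sum_x\|\zeta_{k,x}\|^2,\qquad \Phi_k(a)=\mathbb P(W_k\le a).$$

**Lemma 1.** *Suppose that the instance is regular, that the empirical estimator is used, and that $T_k/n\to w_k>0$ in probability for every $k$. Then $nL_n$ converges in distribution to $\max_kW_k/w_k$.*

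The variable $W_k$ has mean $\Gamma_k$, but it is not constant. The best proportions therefore depend on the confidence level. Since $\mathbb P(nL_n\le\kappa)\to\prod_k\Phi_k(\kappa w_k)$, we are led to the following quantity.

**Definition 1 (Optimal constant).** For a regular instance and $\delta\in(0,1)$, let
$$\Lambda_\delta(P)=\min\Big\{\sum_ka_k:\ a\in[0,\infty)^K,\ \prod_k\Phi_k(a_k)\ge1-\delta\Big\}.$$

**Lemma 2.** *The minimizer $a^*(P)$ is unique, has positive coordinates, and is continuous in $P$ on the set of regular instances. Moreover,*
$$\max\big\{\Lambda/2,\ V\log(1/\delta)\big\}\ \le\ \Lambda_\delta\ \le\ \big(\sqrt\Lambda+2\sqrt{V\log(K/\delta)}\big)^2,$$
*where the first inequality assumes $\delta\le1/16$.*

## 3 The BBA-MC Algorithm

Set
$$u=\log(8K^2/\delta),\qquad m=\lfloor n/(3K)\rfloor .$$
From the first $T$ transitions of chain $k$, compute
$$\widehat\Gamma_k=\sum_xG(\widehat P_k(x,\cdot)),\qquad \widehat v_k=\max_{x,y}\widehat P_k(x,y)(1-\widehat P_k(x,y)),\qquad h_k=\sum_x\frac1{N_{k,x}},$$
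where $x$ ranges over the states with $N_{k,x}>0$. The index of the chain is $B_k(T)/T$, with
$$B_k(T)=\widehat\Gamma_k+u\,\widehat v_k+h_k .$$

> **Algorithm 1: BBA-MC (Batched Bandit Allocation for Markov Chains)**
>
> *Input:* confidence parameter $\delta$, budget $n\ge3K$.
> 1. Pull every chain $m$ times.
> 2. Repeat $K$ times: select a chain with the largest current index and pull it $m$ times.
> 3. Select a chain with the largest current index and give it the remaining $n-2Km$ pulls.

The rule of pulling the chain with the largest estimated loss comes from [3, 1]. Our index differs in that the confidence term multiplies only the largest variance. Batches leave $O(K)$ possible sample sizes per chain, so we need no bound that is uniform in time. Step 3 is there because an index can jump upwards when a chain enters a new part of its state space.

For the exact asymptotic constant we use a plug-in version of the oracle of Section 2.4.

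> **Algorithm 2: QA-MC (Quantile Allocation for Markov Chains)**
> 1. Pull every chain $\lfloor\sqrt{n/K}\rfloor$ times, and let $P^0$ be the empirical instance.
> 2. If $P^0$ is regular, divide the remaining pulls in proportion to $a^*(P^0)$, up to rounding. Otherwise divide them evenly.

## 4 Performance Bounds

Our first bound makes no assumption on the chains. Let $\bar h_k\le S$ be the largest value of $h_k$ observed at the end of a batch.

**Theorem 1 (BBA-MC, generic performance).** *For every instance, every $\delta\in(0,1)$ and every $n\ge3K$, with probability at least $1-\delta$,*
$$L_n\le\min\Big\{\frac{180K(3S+u)}n,\ \ C\,\frac{\Lambda+Ku+\sum_k\bar h_k}n\Big\}.$$

The first bound turns the product $S^2\beta^2$ of (2) into the sum $S+\log(K/\delta)$. It is smaller than the leading term of (2) for all values of the parameters. The second bound shows what adaptive allocation gains: $KS$ is replaced by $\Lambda$ plus an observable term, which is small when the visited states have been visited often.

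For irreducible chains, the confidence term also adapts to the variances.

**Theorem 2 (BBA-MC, large budget).** *Suppose that the chains are irreducible and that*
$$n\ge n_0:=24K\,(u+\log(4S))\max_kt_{{\rm hit},k}.$$
*Then, with probability at least $1-\delta$,*
$$L_n\le C\,\frac{\Lambda+Vu}{n}+C\,\frac{K^2}{n^2}\max_k\Big(H_k+\frac{u^2}{\underline\pi_k}\Big).$$

Ergodic chains satisfy $t_{\rm hit}\le4/(\gamma_{\rm ps}\underline\pi)$ by Lemma 6. So $n_0$ is at most linear in the quantity that is squared in (3). The iterated logarithm is gone, and the remaining logarithm multiplies $V$, which can be $S^2$ times smaller than $\Lambda$. The remainder no longer blows up when some $\Gamma_k/\Lambda$ is small. We have not optimized $C$, so this comparison with (3) is up to a universal factor.

The next result shows that Theorem 1 is sharp at every budget.

**Theorem 3 (Lower bounds).** *Let $n\ge K$, and fix any algorithm.*

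*(i) For $\delta\le1/16$, there is an instance on which, with probability greater than $\delta$,*
$$L_n\ge c\min\Big\{1,\frac{K(S+\log(K/\delta))}n\Big\}.$$

*(ii) For $S\ge3$, there is an instance with $\Lambda\le S/2$ on which $L_n\ge\frac1{64}\min\{1,KS/n\}$ with probability at least $1/2$.*

The empirical estimator always has $L_n\le2$, so Theorem 1 and part (i) determine the minimax loss up to a universal factor. Part (ii) shows that the term $\sum_k\bar h_k$ cannot be deleted from Theorem 1.

We finally turn to exact constants.

**Theorem 4 (Asymptotic regime).** *Let $P$ be regular and $\delta\in(0,1)$.*

*(i) Under QA-MC, $\mathbb P_P\big(L_n\le\Lambda_\delta(P)/n\big)\to1-\delta$, and the $(1-\delta)$-quantile of $nL_n$ tends to $\Lambda_\delta(P)$.*

*(ii) Let $0<\kappa<\Lambda_\delta(P)$. For every sufficiently small ball $\mathcal U$ around $P$ in the set of instances, and for every algorithm,*
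$$\limsup_{n\to\infty}\frac1{\operatorname{vol}(\mathcal U)}\int_{\mathcal U}\mathbb P_{P'}(L_n\le\kappa/n)\,dP'<1-\delta .$$

**Instance optimality.** If $\delta\le\min\{1/16,1/K\}$, then $u\le4\log(1/\delta)$, and Lemma 2 gives $\Lambda+Vu\le6\Lambda_\delta$. The leading term of Theorem 2 is then within a universal factor of the optimum on every regular instance.

**The benchmark $\Lambda$.** Lemma 1 and Theorem 3 of [1] state that $T_kL_{k,n}\to\Gamma_k$ and $\limsup_n nL_n=\Lambda$. The argument given there computes the mean of the limit law, and these statements do not hold almost surely or in probability. In fact, no algorithm has $\limsup_n nL_n\le\Lambda$ in either sense on all ergodic instances. If one did, the average in Theorem 4(ii) would tend to one for $\kappa=KS$, by dominated convergence. But Lemma 2 gives $\Lambda_\delta>KS$ for small $\delta$.

**The pseudo-excess loss.** Talebi and Maillard ask whether their rate $n^{-3/2}$ for $L_n-2\beta\Lambda/n$ can be improved, or matched by a lower bound. Since $\beta\to\infty$, Theorem 2 shows that on every regular instance this difference is negative with probability at least $1-\delta$, for all large $n$. There is thus no positive lower bound, and an excess loss is better measured from $\Lambda_\delta/n$.

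## 5 Conclusion

We have determined the minimax high-probability loss for learning several Markov chains at every budget, up to a universal factor, and the exact asymptotic constant on regular instances. The finite-sample bounds and the exact constant are attained by different algorithms, and it would be interesting to find one natural rule that attains both. The rate at which the optimal quantile of $nL_n$ approaches $\Lambda_\delta$ also remains open.

## A Concentration Inequalities

In this appendix we consider one chain $X_0,\dots,X_T$, with fixed $X_0$ and deterministic $T\ge1$, and we drop the index $k$.

We use the standard representation by stacks [8]. Each state $x$ carries an i.i.d. sequence $Y_{x,1},Y_{x,2},\dots$ with law $P(x,\cdot)$. These sequences are independent, and the $i$-th transition out of $x$ goes to $Y_{x,i}$. Put
$$f_x(j)=\sum_{i\le j}e_{Y_{x,i}},\qquad Z_x(j)=f_x(j)-jP(x,\cdot),\qquad F_x=f_x(N_x).$$
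Thus $F_x$ is row $x$ of the transition count matrix. The loss of the chain is $Q/T$, where
$$Q=\sum_{x:N_x>0}\frac{\|Z_x(N_x)\|^2}{N_x}.$$
We also write $\Gamma^{\rm vis}=\sum_{x:N_x>0}G(P(x,\cdot))\le\Gamma$.

We use two published inequalities.

* **Bernstein's inequality in Hilbert space** (a consequence of [19, Theorem 3.4]). Let $\xi_1,\dots,\xi_r$ be independent centered vectors with $\|\xi_i\|\le b$ and $\sum_i\mathbb E\|\xi_i\|^2\le s^2$. Then
$$\mathbb P\Big(\max_{j\le r}\Big\|\sum_{i\le j}\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(s^2+bt/3)}\Big).\tag{4}$$
* **Talagrand's inequality**, in the form of [20, Theorem 1.1]. Let $U=\sup_g\sum_ig_i(\xi_i)$ over a countable class, where the $\xi_i$ are independent, $\mathbb Eg_i(\xi_i)=0$, $|g_i|\le b$ and $\sum_i\mathbb Eg_i(\xi_i)^2\le s^2$. Then $\mathbb P(U\ge\mathbb EU+t)\le\exp(-t^2/(2s^2+4b\,\mathbb EU+3bt))$. In particular,
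$$\mathbb P\big(U>2\,\mathbb EU+s\sqrt{2u}+4bu\big)\le e^{-u}.\tag{5}$$

A set $D\subset\mathbb N^{\mathcal S}$ is a *down-set* if $f\in D$ and $0\le f'\le f$ coordinatewise imply $f'\in D$. For a finite down-set, possibly empty, let $\tau_{x,D}=\min\{j\ge0:f_x(j)\notin D\}$. This stopping time depends only on the stack at $x$.

**Lemma 3 (Decoupling of the rows).** *For any functions $w_x:\mathbb N^{\mathcal S}\to[0,\infty)$,*
$$\mathbb E\prod_xw_x(F_x)\le\prod_x\max_D\ \mathbb E\,w_x\big(f_x(\tau_{x,D})\big),$$
*where each maximum is over the down-sets $D\subset\{f:|f|<T\}$, and $|f|=\sum_yf(y)$.*

*Proof.* Consider the directed graph on $\{f\in\mathbb N^{\mathcal S}:|f|\le T\}$ with arcs $f\to f+e_y$. Add a source with a single arc to $0$, and treat the vertices with $|f|=T$ as one sink. Paths from source to sink correspond to words in $\mathcal S^T$. For an arc $a$, let $\operatorname{hd}(a)$ be the count vector at its head, and let $[a]\subset\mathcal S^T$ be the set of words whose path uses $a$. Let $\mu_x=P(x,\cdot)^{\otimes T}$.

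*Step 1: a partition into product sets.* A tuple of words $\omega=(\omega_x)_x$, used as stacks, determines a walk $x_0,\dots,x_T$ and its counts $F_x$ and $N_x$. Let $a_x(\omega)$ be the arc with head $F_x$ on the path of $\omega_x$. It records $F_x$ and, if $N_x>0$, the destination $\ell_x$ of the last transition out of $x$. We claim that
$$\omega'\in\prod_x[a_x(\omega)]\quad\Longrightarrow\quad a_x(\omega')=a_x(\omega)\ \text{ for all }x.\tag{6}$$

Run the walk from $x_0$ with the stacks $\omega'$, allowing only the first $N_x$ letters at each $x$. Stop when it stands at a state $z$ with no letter left. Its count matrix $F'$ satisfies $F'\le F$ and $F'_z=F_z$.

View $F$ and $F'$ as directed multigraphs. At $z$, out-degree minus in-degree equals $\mathbb 1\{z=x_0\}-1$ in $F'$, and $\mathbb 1\{z=x_0\}-\mathbb 1\{z=x_T\}$ in $F$. The second number is at most the first, so $z=x_T$. Hence $F-F'$ has equal in-degree and out-degree at every state, and has no edge out of $x_T$.

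Suppose that $F\ne F'$. Among the states with an outgoing edge in $F-F'$, let $x$ be the one whose last visit in the original walk is latest. Then $x\ne x_T$, so the last visit to $\ell_x$ comes after the last visit to $x$. The $N_x$-th letter of $\omega'_x$ is $\ell_x$, and it is unused. So $\ell_x$ has an incoming edge in $F-F'$, and therefore an outgoing one. This contradicts the choice of $x$.

Thus $F'=F$, the new walk has exactly $T$ steps, and (6) follows. Consequently the sets $\prod_x[a_x]$, as $(a_x)_x$ ranges over the set $\mathcal A$ of attainable tuples, partition $(\mathcal S^T)^{\mathcal S}$.

*Step 2: a dominating measure for each row.* Fix $x$, and give each arc the demand $d_x(a)=w_x(\operatorname{hd}(a))\,\mu_x([a])$. Among the flows from source to sink that carry at least $d_x(a)$ on every arc, take one of minimum value. It exists because this linear program is feasible and bounded below.

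Let $R$ be the set of vertices reachable from the sink by moving forward along any arc, or backward along an arc whose flow exceeds its demand. The source is not in $R$, since otherwise the value could be reduced. No arc leaves $R$, and every arc entering $R$ carries exactly its demand. The count vectors outside $R$ therefore form a down-set $D$, and the value of the flow is the total demand of the arcs entering $R$.

The path of a word enters $R$ exactly once, at its first count vector outside $D$. So the value equals $\mathbb E\,w_x(f_x(\tau_{x,D}))$. The graph is acyclic, so the flow decomposes into paths. This gives a measure $\nu_x$ on $\mathcal S^T$ with
$$\nu_x([a])\ge d_x(a)\ \text{ for all }a,\qquad \nu_x(\mathcal S^T)=\mathbb E\,w_x(f_x(\tau_{x,D})).$$

*Step 3: conclusion.* Applying the partition first to $\bigotimes_x\mu_x$ and then to $\bigotimes_x\nu_x$, we obtain
$$\mathbb E\prod_xw_x(F_x)=\sum_{a\in\mathcal A}\prod_xd_x(a_x)\le\sum_{a\in\mathcal A}\prod_x\nu_x([a_x])=\prod_x\nu_x(\mathcal S^T).\qquad\square$$

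A general stopping time can wait for a large fluctuation, which is the origin of the iterated logarithm. The exit time of a down-set cannot, because it is concentrated around one dyadic scale.

**Lemma 4 (A single row).** *Fix a stack with law $p$, and drop the index $x$. Let $G=G(p)$, $\psi_j=\|Z(j)\|^2/j$ and $\lambda=1/30$. The exit time $\tau$ of any nonempty finite down-set $D$ satisfies*
$$\mathbb E\,e^{\lambda\psi_\tau}\le e^3,\qquad \mathbb E\,e^{\lambda(\psi_\tau-8/\tau)}\le1+CG .$$

*Proof.* We may assume $G>0$. Throughout, $r$ ranges over $1,2,4,\dots$, and $I_r$ is the set of integers in $(r/2,r]$. Note that $\tau\ge1$.

*Step 1: the scale of $\tau$.* Let $q(j)=\mathbb P(\tau>j)=\mathbb P(f(j)\in D)$. If $f(i+j)\in D$, then the independent vectors $f(i)$ and $f(i+j)-f(i)$ both lie in $D$. Hence $q(i+j)\le q(i)q(j)$.

Let $r_0$ be the smallest $r$ with $q(r)\le1/2$. For $r>r_0$,
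$$\mathbb P(\tau\in I_r)\le q(r/2)\le2^{-r/(2r_0)}\le 2r_0/r .$$
For $r<r_0$, we have $1/2<q(r_0/2)\le q(r)^{r_0/(2r)}$, and so
$$\mathbb P(\tau\in I_r)\le1-q(r)\le-\log q(r)\le2r/r_0 .$$
Summing two geometric series gives
$$\sum_r\sqrt{\mathbb P(\tau\in I_r)}\le1+\frac{2\sqrt2}{\sqrt2-1}<8.\tag{7}$$

*Step 2: the first bound.* Let $M_r=\max_{j\in I_r}\psi_j$. The increments of $Z$ have norm at most $\sqrt2$ and mean squared norm $G$. Applying (4) with $t=\sqrt{ry/2}$ gives
$$\mathbb P(M_r>y)\le2\exp\Big(-\frac{y}{4\big(G+\frac13\sqrt{y/r}\big)}\Big).\tag{8}$$
Since $M_r\le2r$ and $G\le1$, it follows that for all $y>0$,
$$\mathbb P(M_r>y)\le2e^{-3y/20}.\tag{9}$$
Integrating gives $\mathbb E\,e^{2\lambda M_r}\le1+4\lambda/(3/20-2\lambda)=2.6$. By Cauchy–Schwarz and (7),
$$\mathbb E\,e^{\lambda\psi_\tau}\le\sum_r\mathbb E\big[e^{\lambda M_r}\mathbb 1\{\tau\in I_r\}\big]\le8\sqrt{2.6}<e^3 .$$

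For the second bound, put $R_r=\max_{j\in I_r}e^{\lambda(\psi_j-8/j)_+}-1$. It suffices to show that $\sum_r\mathbb E[R_r\mathbb 1\{\tau\in I_r\}]\le CG$.

*Step 3: scales with $rG>1$.* Write $y=Gs$. Then $\sqrt{y/r}\le G\sqrt s$, and the geometric mean of (8) and (9) gives
$$\mathbb P(M_r>y)\le2\exp\Big(-\frac{3y}{40}-\frac{s}{8(1+\sqrt s)}\Big).$$
We have $R_r\le e^{\lambda M_r}-1$ and $2\lambda\le3/40$. Therefore
$$\mathbb ER_r^2\le\int_0^\infty2\lambda^2y\,e^{2\lambda y}\,\mathbb P(M_r>y)\,dy\le4\lambda^2G^2\int_0^\infty s\,e^{-s/(8+8\sqrt s)}\,ds\le CG^2 .$$
By Cauchy–Schwarz and (7), these scales contribute at most $CG$.

*Step 4: scales with $rG\le1$.* Let $y^*$ maximize $p$. Since $\|p\|^2\le p(y^*)$, we have $1-p(y^*)\le G$. Let $J$ be the number of letters different from $y^*$ among the first $r$. For $j\le r$,
$$\|Z(j)\|\le\|f(j)-je_{y^*}\|+j\|e_{y^*}-p\|\le\sqrt2\,(J+rG)\le\sqrt2\,(J+1).$$
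If $J\le1$, then $\psi_j\le8/j$, so $R_r=0$. If $J\ge2$, then $\lambda M_r\le9\lambda J^2/r\le J^2/r\le J$, so $R_r\le J^2e^J/r$.

For $i\ge2$ we have $\mathbb P(J=i)\le(rG)^i/i!\le(rG)^2/i!$. Hence
$$\mathbb ER_r\le rG^2\sum_{i\ge2}\frac{i^2e^i}{i!}\le CrG^2 .$$
The sum over dyadic $r\le1/G$ is at most $CG$. $\square$

**Lemma 5 (Concentration without mixing).** *For every chain, every $T\ge1$ and every $u>0$, each of the inequalities*
$$Q\le30(3S+u),\qquad Q\le C\,\Gamma^{\rm vis}+8h+30u$$
*holds with probability at least $1-e^{-u}$.*

*Proof.* For $f\neq0$, let $\psi_x(f)=\|f-|f|P(x,\cdot)\|^2/|f|$. Apply Lemma 3 with $w_x(0)=1$ and $w_x(f)=e^{\lambda\psi_x(f)}$. The empty down-set gives the value $1$, and Lemma 4 covers the others. So $\mathbb Ee^{\lambda Q}\le e^{3S}$.

Next take $w_x(0)=1$ and
$$w_x(f)=\exp\big(\lambda(\psi_x(f)-8/|f|)-CG(P(x,\cdot))\big),$$
with $C$ as in Lemma 4. Every factor in Lemma 3 is then at most $1$, so $\mathbb E\exp(\lambda(Q-8h)-C\Gamma^{\rm vis})\le1$. Markov's inequality gives both claims. $\square$

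The next two lemmas concern irreducible chains. The first uses the usual exponential martingale of Donsker–Varadhan type.

**Lemma 6 (Visit counts).** *For an irreducible chain, the event*
$$E=\{T\pi(x)/4\le N_x\le4T\pi(x)\ \text{ for all }x\}$$
*has probability at least $1-4Se^{-T/(4t_{\rm hit})}$. For an ergodic chain, $t_{\rm hit}\le4/(\gamma_{\rm ps}\underline\pi)$.*

*Proof.* Fix $x$ and let $g(y)=\mathbb E_y\sigma_x/t_{\rm hit}\in[0,1]$. Then $g(x)=0$. Since the mean return time to $x$ is $1/\pi(x)$,
$$Pg-g=\frac{\mathbb 1_x/\pi(x)-1}{t_{\rm hit}}.$$
Let $\phi=1+\theta g$ with $\theta\in\{1,-1/2\}$. The variable
$$\frac{\phi(X_T)}{\phi(X_0)}\prod_{t<T}\frac{\phi(X_t)}{P\phi(X_t)}$$
has mean one, and its first factor is at least $1/2$. Using $\phi/P\phi\ge\exp(-(P\phi-\phi)/\phi)$ and $\phi(x)=1$, we get
$$\mathbb E\exp\Big(\frac\theta{t_{\rm hit}}\Big(\sum_{t<T}\frac1{\phi(X_t)}-\frac{N_x}{\pi(x)}\Big)\Big)\le2 .$$
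For $\theta=1$ the sum is at least $T/2$, so $\mathbb P(N_x<T\pi(x)/4)\le2e^{-T/(4t_{\rm hit})}$. For $\theta=-1/2$ it is at most $2T$, so $\mathbb P(N_x>4T\pi(x))\le2e^{-T/t_{\rm hit}}$. A union bound gives the first claim.

For the second, let $s_t$ be the norm of $P^t$ on the centered functions in $L^2(\pi)$. If $\ell$ attains the maximum defining $\gamma_{\rm ps}$, then $s_\ell^2=1-\ell\gamma_{\rm ps}$. By submultiplicativity,
$$\sum_{t\ge0}s_t\le\frac{\ell}{1-s_\ell}\le\frac2{\gamma_{\rm ps}}.$$
Also $|P^t(y,x)/\pi(x)-1|\le s_t/\underline\pi$. The claim now follows from the identity $\pi(x)\,\mathbb E_y\sigma_x=\sum_{t\ge0}(P^t(x,x)-P^t(y,x))$ of [21]. $\square$

**Lemma 7.** *For an irreducible chain and $u>0$,*
$$\mathbb P\Big(E\cap\Big\{Q>C\Big(\Gamma+vu+\frac{u^2}{T\underline\pi}\Big)\Big\}\Big)\le e^{-u}.$$

*Proof.* Let $n_x=T\pi(x)$ and $U^2=\sum_x\max_{0\le j\le4n_x}\|Z_x(j)\|^2/n_x$. On $E$ we have $Q\le4U^2$. Doob's inequality gives $\mathbb EU^2\le16\Gamma$. Moreover,
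$$U=\sup\sum_x\sum_{i\le4n_x}\mathbb 1\{i\le j_x\}\,\frac{\langle\alpha_x,\,e_{Y_{x,i}}-P(x,\cdot)\rangle}{\sqrt{n_x}},$$
where the supremum is over integers $j_x\le4n_x$ and rational vectors with $\sum_x\|\alpha_x\|^2\le1$.

The summands are independent, centered and bounded by $\sqrt{2/(T\underline\pi)}$. By (1), their variances sum to at most $8v$. Now apply (5). $\square$

## B Technical Lemmas

Both lemmas in this appendix are deterministic.

**Lemma 8 (Accuracy of the index).** *On any trajectory, $|\widehat\Gamma-\Gamma^{\rm vis}|\le2\sqrt{Qh}$. If all $N_x$ are positive, then also $|\widehat v-v|\le\sqrt{Q/\min_xN_x}$.*

*Proof.* Let $\Delta_x=\|\widehat P(x,\cdot)-P(x,\cdot)\|$, so that $Q=\sum_xN_x\Delta_x^2$. The function $G$ is 2-Lipschitz on the simplex, and Cauchy–Schwarz gives $\sum_{x:N_x>0}\Delta_x\le\sqrt{Qh}$. The function $z(1-z)$ is 1-Lipschitz on $[0,1]$, so $|\widehat v-v|\le\max_x\Delta_x$. $\square$

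**Lemma 9 (Final indices).** *Let $\bar B_j$ be the largest value of $B_j$ observed at the end of a batch of BBA-MC. At termination,*
$$\max_k\frac{B_k(T_k)}{T_k}\le\frac1{Km}\sum_j\bar B_j .$$

*Proof.* Let $\theta$ be the smallest of the $K$ indices selected in Step 2. We bound it by the last-pull argument of [3]. Suppose that chain $j$ is selected $c_j\ge1$ times in Step 2. At its last selection it had $c_jm$ pulls, so $\theta c_jm\le\bar B_j$. Summing over $j$ gives $\theta Km\le\sum_j\bar B_j$.

When the index $\theta$ is selected, no index exceeds $\theta$. After that batch, and after every later one, only the chain just pulled can have an index above $\theta$. This follows by induction: a batch changes only one index, and a chain whose index is the only one above $\theta$ is selected next.

So at termination all indices are at most $\theta$, except possibly that of the chain $k$ selected in Step 3. This chain has $T_k\ge n-2Km\ge Km$, so its index is at most $\bar B_k/(Km)$. $\square$

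## C Proof of Theorem 1

Generate an infinite trajectory of each chain in advance. At the end of any batch, the number of pulls of the chain lies in the deterministic set
$$\mathcal T=\{im,\ im+n-2Km:\ 1\le i\le K+1\}.$$
This set has at most $4K$ elements, each at least $m\ge n/(6K)$. Since $8K^2e^{-u}=\delta$, with probability at least $1-\delta$ both inequalities of Lemma 5 hold for every chain and every $T\in\mathcal T$. We work on this event.

The first inequality gives $L_n\le30(3S+u)/m\le180K(3S+u)/n$.

For the other bound, fix $k$ and $T\in\mathcal T$. Lemmas 5 and 8 give $Q\le C(\widehat\Gamma+2\sqrt{Qh}+h+u)$. We absorb the square root using $2C\sqrt{Qh}\le Q/2+2C^2h$, and obtain
$$Q\le C(B_k(T)+u).$$
In the other direction, $\widehat\Gamma\le\Gamma_k+Q+h$ and $\widehat v\le1/4$. With Lemma 5, this gives
$$B_k(T)\le C(\Gamma_k+h+u).$$
Combining these two bounds with Lemma 9,
$$L_n\le C\Big(\max_k\frac{B_k(T_k)}{T_k}+\frac um\Big)\le\frac C{Km}\Big(\Lambda+\sum_k\bar h_k+Ku\Big).$$
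Finally, $Km\ge n/6$. $\square$

## D Proof of Theorem 2

Since $t_{{\rm hit},k}\ge1$, we have $n\ge3K$. For every $T\in\mathcal T$ and every $k$,
$$T\ge n/(6K)\ge4t_{{\rm hit},k}(u+\log(4S)).$$
So the event $E$ of Lemma 6 fails with probability at most $e^{-u}$. Hence, with probability at least $1-\delta$, both $E$ and the bound of Lemma 7 hold for all $k$ and all $T\in\mathcal T$. Put
$$A_k=\Gamma_k+uv_k,\qquad\rho=\frac4m\max_k\Big(H_k+\frac{u^2}{\underline\pi_k}\Big).$$
On this event, for each $k$ and $T\in\mathcal T$, all counts are positive and
$$h\le\rho,\qquad \frac{u^2}{\min_xN_x}\le\rho,\qquad Q\le C(A_k+\rho).$$
By Lemma 8,
$$|B_k(T)-A_k|\le\rho+3\sqrt{Q\rho}\le A_k/2+C\rho .$$
It follows that $Q\le C(B_k(T)+\rho)$ and $B_k(T)\le2A_k+C\rho$. Lemma 9 now gives
$$L_n\le C\Big(\frac1{Km}\sum_j\bar B_j+\frac\rho m\Big)\le C\,\frac{\Lambda+uV}{Km}+C\,\frac\rho m .$$
Substituting $m\ge n/(6K)$ completes the proof. $\square$

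## E Proof of Theorem 3

For a given run, write $\|A\|_k^2=\sum_x(N_{k,x}/T_k)\|A(x,\cdot)\|^2$. This defines a seminorm, and $L_{k,n}=\|\widehat P_k-P_k\|_k^2$.

### E.1 Proof of part (ii)

Let $d=\lfloor(S-1)/2\rfloor\ge S/4$. Layer $0$ consists of the initial state, and layers $1,\dots,d$ have two states each. The states in layer $d$, and any leftover state, are absorbing.

For $b\in\{1,2\}^d$, let $P^b$ move deterministically from layer $i-1$ to state $b_i$ of layer $i$. Let $P^\circ$ move to a uniformly random state of the next layer. A trajectory of $P^\circ$ has the same law as a trajectory of $P^b$ with $b$ uniform.

Draw $b^1,\dots,b^K$ independently and uniformly, and run the algorithm on $(P^{b^k})_k$. Let $\mathcal I_j$ be the instance obtained by replacing chain $j$ by $P^\circ$. It has $\Lambda=(2d-1)/2\le S/2$. Conditionally on $(b^k)_{k\ne j}$, our run has the law of a run on $\mathcal I_j$.

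Put
$$\varepsilon=\frac18\min\Big\{1,\frac{Kd}{2n}\Big\}\ge\frac1{64}\min\Big\{1,\frac{KS}n\Big\}.$$
Call $j$ *good* if the loss of the run, evaluated against $\mathcal I_j$, is less than $\varepsilon$. If $T_j\le2n/K$, then
$$\|P^\circ-P^{b^j}\|_j^2=\frac{\min\{T_j,d\}}{2T_j}\ge4\varepsilon .$$
If such a $j$ is good, the triangle inequality gives $\|\widehat P_j-P^{b^j}\|_j^2>\varepsilon$, so no other index is good. On the other hand, fewer than $K/2$ indices have $T_j>2n/K$.

Thus at most $\max\{1,K/2\}=K/2$ indices are good in every run. Some $j$ is therefore good with probability at most $1/2$. Fixing suitable values of $(b^k)_{k\ne j}$ gives the required instance. $\square$

### E.2 Proof of part (i)

We use the standard change of measure for bandit problems [22]. Let
$$\varepsilon^2=\min\Big\{\frac1{16},\frac{K\log(K/\delta)}{128n}\Big\}.$$
For $s\in\{-1,1\}^K$, let every row of $P_k$ be $(\frac12+s_k\varepsilon,\frac12-s_k\varepsilon,0,\dots,0)$. The two candidates for $P_k$ are at distance $2\sqrt2\,\varepsilon$ in $\|\cdot\|_k$. Rounding each $\widehat P_k$ to the nearer candidate gives an estimate $\widehat s$, which equals $s$ whenever $L_n<2\varepsilon^2$.

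Suppose that $\mathbb P_s(L_n\ge2\varepsilon^2)\le\delta$ for all $s$. Let $s^k$ be $s$ with coordinate $k$ flipped, and let $\delta_{s,k}=\mathbb P_s(\widehat s=s^k)$. Then $\sum_k\delta_{s,k}\le\delta$.

The relative entropy between the two candidate rows is $2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. The chain rule, and data processing applied to the event $\{\widehat s=s^k\}$, give
$$16\varepsilon^2\,\mathbb E_{s^k}T_k\ge{\rm KL}(\mathbb P_{s^k}\,\|\,\mathbb P_s)\ge\tfrac12\log(1/\delta_{s,k})-\log2 .$$
Sum over $k$, apply Jensen's inequality on the right, and average over $s$. Since $s\mapsto s^k$ is a bijection, we get
$$16\varepsilon^2n\ge K\big(\tfrac12\log(K/\delta)-\log2\big)\ge\tfrac K4\log(K/\delta).$$
This contradicts the choice of $\varepsilon$. So on some instance, $L_n\ge2\varepsilon^2$ with probability greater than $\delta$.

This proves (i) when $S\le\log(K/\delta)$. Otherwise $S\ge3$, and (i) follows from (ii). $\square$

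## F Asymptotic Analyses: Proofs of Lemmas 1 and 2 and Theorem 4

### F.1 Proof of Lemma 1

Let $j_{k,x}=\lfloor nw_k\pi_k(x)\rfloor$. By the ergodic theorem, $N_{k,x}/j_{k,x}\to1$ in probability. Kolmogorov's maximal inequality gives, for $\eta,\varepsilon>0$,
$$\mathbb P\Big(\max_{|j-j_{k,x}|\le\eta n}\|Z_{k,x}(j)-Z_{k,x}(j_{k,x})\|>\varepsilon\sqrt n\Big)\le\frac{2\eta}{\varepsilon^2}.$$
Hence $Z_{k,x}(N_{k,x})-Z_{k,x}(j_{k,x})=o_{\mathbb P}(\sqrt n)$. The stacks are independent, so by the central limit theorem the vectors $Z_{k,x}(N_{k,x})/\sqrt{N_{k,x}}$ converge jointly to $(\zeta_{k,x})$. It remains to note that
$$nL_{k,n}=\frac n{T_k}\sum_x\frac{\|Z_{k,x}(N_{k,x})\|^2}{N_{k,x}}.\qquad\square$$

### F.2 Proof of Lemma 2

The variable $W_k$ is a nonzero, nonnegative combination of independent $\chi_1^2$ variables. So $\Phi_k$ is continuous and strictly increasing on $[0,\infty)$, with $\Phi_k(0)=0$. A minimizer therefore exists and has positive coordinates.

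*Uniqueness.* Gaussian measures are log-concave, so $r\mapsto\log\Phi_k(r^2)$ is concave on $(0,\infty)$. It is also strictly increasing. Composing it with the square root shows that $\log\Phi_k$ is strictly concave. The midpoint of two distinct minimizers would thus be strictly feasible, and could be scaled down. So the minimizer is unique, and it satisfies $\prod_k\Phi_k(a_k^*)=1-\delta$.

*Continuity.* The law of $W_k$ is weakly continuous in $P$ and has no atoms. So $\Phi_k(a)$ is jointly continuous in $(P,a)$ on regular instances. Let $P^{(i)}\to P$. For every $\varepsilon>0$, the vector $(1+\varepsilon)a^*(P)$ is eventually feasible for $P^{(i)}$. Hence the vectors $a^*(P^{(i)})$ are bounded, and each of their limit points is feasible for $P$ with sum at most $\Lambda_\delta(P)$. By uniqueness, they converge to $a^*(P)$.

*Upper bound.* By Gaussian concentration and (1), the choice $a_k=(\sqrt{\Gamma_k}+2\sqrt{v_k\log(K/\delta)})^2$ gives $\Phi_k(a_k)\ge1-\delta/K$. It is therefore feasible, and Minkowski's inequality bounds its sum as claimed.

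*Lower bound.* A feasible vector satisfies $\mathbb P(W_k>a_k)\le\delta\le1/16$. Since $\mathbb EW_k^2\le3\Gamma_k^2$, the Paley–Zygmund inequality gives $\mathbb P(W_k>\Gamma_k/2)\ge1/12$. So $a_k\ge\Gamma_k/2$.

Next, $W_k$ is at least the square of one Gaussian coordinate with variance $v_k$. For $s\ge\log16$, the usual Gaussian tail bound gives
$$\mathbb P(\chi_1^2>s)\ge\sqrt{\frac2\pi}\,\frac{\sqrt s}{1+s}\,e^{-s/2}>e^{-s}.$$
Taking $s=\log(1/\delta)$ shows that $a_k\ge v_k\log(1/\delta)$. Now sum over $k$. $\square$

### F.3 Proof of Theorem 4

**Part (i).** The pilot estimate $P^0$ converges to $P$ almost surely, and the pilot uses $o(n)$ pulls. By Lemma 2, $T_k/n\to a_k^*/\Lambda_\delta$. By Lemma 1,
$$\mathbb P(nL_n\le\kappa)\to\prod_k\Phi_k(\kappa a_k^*/\Lambda_\delta)$$
for every $\kappa>0$. The limit is continuous and strictly increasing in $\kappa$, and it equals $1-\delta$ at $\kappa=\Lambda_\delta$. Both claims follow.

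**Part (ii).** We follow the Bayesian route to local asymptotic lower bounds, due to Hájek and Le Cam, and we use two classical facts.

* Weak convergence to an absolutely continuous law on a Euclidean space is uniform over measurable convex sets [23].
* Translating a symmetric convex set cannot increase its measure under a centered Gaussian law [24].

For a regular instance $P'$ with distribution functions $\Phi_k^{P'}$, put
$$\Psi(P')=\max\Big\{\prod_k\Phi_k^{P'}(a_k):\ a\ge0,\ \sum_ka_k\le\kappa\Big\}.$$
This function is continuous, and $\Psi(P)<1-\delta$. So every small enough ball $\mathcal U$ consists of regular instances and has $\sup_{\mathcal U}\Psi<1-\delta$.

*Step 1: the posterior.* Draw an instance $\Theta$ whose rows are independent and uniform on the simplex, and run the algorithm on it. Afterwards, reveal $\ell=\lceil\sqrt n\rceil$ further independent draws from every row. Use the same stacks, and the same sequences of further draws, for all $n$.

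Let $\mathcal G_n$ be generated by all these observations and the algorithm's randomness. Let $M_{k,x}=N_{k,x}+\ell$, and let $\widetilde P$ be the empirical instance based on all observations. Whatever the sampling rule, the likelihood is proportional to the product of the probabilities of the observed transitions. So, given $\mathcal G_n$, the rows of $\Theta$ are independent Dirichlet vectors with parameters $1+M_{k,x}\widetilde P_k(x,\cdot)$.

The following hold almost surely:

* All entries of $\Theta$ are positive.
* $\widetilde P\to\Theta$, by the strong law for the stacks and because $M_{k,x}\ge\ell\to\infty$.
* Along each infinite trajectory, every state has a positive limiting frequency.

Fix such an outcome. Write each Dirichlet vector as a normalized vector of independent Gamma variables, and apply the central limit theorem and the delta method. The posterior law of
$$\Big(\sqrt{M_{k,x}}\,\big(\Theta_k(x,\cdot)-\widetilde P_k(x,\cdot)\big)\Big)_{k,x}$$
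then converges to the law of the Gaussian vectors $(\zeta_{k,x})$ associated with the realized instance. This limit is absolutely continuous on the subspace where each row sums to zero.

*Step 2: the posterior probability of success.* Let $\Pi_n=\mathbb P(nL_n\le\kappa\mid\mathcal G_n)$. In the coordinates above, the event $\{nL_n\le\kappa\}$ is a $\mathcal G_n$-measurable translate of a symmetric convex set. The two classical facts give
$$\Pi_n\le\prod_k\mathbb P_\zeta\Big(\sum_x\frac{nN_{k,x}}{T_kM_{k,x}}\,\|\zeta_{k,x}\|^2\le\kappa\Big)+o(1),$$
where only $\zeta$ is random on the right.

If some $T_k\le n^{3/4}$, the most visited state of that chain has a coefficient of at least $n/(S(n^{3/4}+\ell))$. This tends to infinity, so the product is $o(1)$.

Otherwise, every $N_{k,x}$ is at least of order $n^{3/4}$, so $N_{k,x}/M_{k,x}=1-o(1)$. By uniform continuity of the distribution functions, the product is then at most
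$$\prod_k\Phi_k^\Theta(\kappa T_k/n)+o(1)\le\Psi(\Theta)+o(1).$$
Thus $\limsup_n\Pi_n\le\Psi(\Theta)$ almost surely.

*Step 3: localization.* The boundary of $\mathcal U$ has measure zero, so $\mathbb 1\{\widetilde P\in\mathcal U\}\to\mathbb 1\{\Theta\in\mathcal U\}$ almost surely. By the reverse Fatou lemma,
$$\limsup_n\mathbb P(\Theta\in\mathcal U,\ nL_n\le\kappa)=\limsup_n\mathbb E\big[\mathbb 1\{\widetilde P\in\mathcal U\}\,\Pi_n\big]\le\mathbb P(\Theta\in\mathcal U)\,\sup_{\mathcal U}\Psi .$$
Dividing by $\mathbb P(\Theta\in\mathcal U)$ proves (ii). $\square$
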